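# Boosting Weak Clusterings via Semidefinite Programming: A Sharp Accuracy–Diversity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ensemble clustering rests on the belief that many poor but diverse partitions can be fused into a good one. We prove a sharp form of this belief, with no probabilistic model of the ensemble. Suppose every instance lies in a pure cluster in at least an $\alpha$ fraction of the basic partitions. Suppose also that, inside each true class, the basic partitions explain on average at most a $\beta$ fraction of the variance of any function. Then a semidefinite program that sees only cluster labels recovers the true partition exactly whenever $\alpha>\beta$, however small $\alpha$ is. At $\alpha=\beta$ recovery is impossible in general. The result follows from an oracle inequality that also covers impure clusters and holds for every K-means geometry. If the diversity assumption is dropped, basic partitions with $K$ clusters can still be boosted, using $O(K^{1/\beta})$ clusters for any $\beta<\alpha$, whatever the number of instances. The limiting exponent $1/\alpha$ is optimal. No method based on the co-association matrix alone has the recovery guarantee, even for $\alpha$ near one and $\beta$ near zero. We also treat incomplete basic partitions and give a row-segmentation scheme with a provable guarantee.

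**Index Terms**—Consensus clustering, ensemble clustering, boosting, co-association matrix, semidefinite programming

## 1 Introduction

Consensus clustering receives several basic partitions of a data set and returns a single one, without consulting the original features [1]. A standard approach counts how often each pair of instances is clustered together and partitions the resulting co-association matrix [2]. Liu et al. [3] showed that the normalized cut of this matrix is a weighted K-means problem, which gives the efficient Spectral Ensemble Clustering (SEC) algorithm.

Their work also suggests a much stronger principle. Remark 5 of [3] argues that an instance clustered badly by some basic partitions can be rescued by the others, and their experiments obtain an excellent consensus from mostly very poor inputs. The accompanying theorems concern the stability of SEC's own objective, so they do not relate the output to the true classes. In supervised learning, the passage from weak to strong is the boosting theorem [4]. A consensus function has a harder task. It receives no feedback, does not know which clusters are reliable, and cannot assume that their errors are independent.

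We determine when such boosting is possible and propose Boosted Ensemble Clustering (BEC) to achieve it. There are four contributions.

First, BEC learns a similarity matrix that competes, in every geometry at once, with an oracle that sees the data and chooses which clusters to trust (Theorem 1). Second, it recovers the true partition in polynomial time as soon as $\alpha>\beta$, for any number and sizes of classes, and the recovery is stable (Theorem 3). Third, every ensemble is diverse on a suitable decomposition of the data whose effective size is independent of the number of instances. This gives boosting with no diversity assumption (Theorems 2 and 4). Fourth, the threshold and the exponent are optimal, and the co-association matrix discards information that recovery needs (Theorems 5 and 6).

The study is theoretical. The program has polynomial but large size, and we report no experiments.

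## 2 Related Work

### 2.1 Ensemble Clustering

The interplay of accuracy and diversity has long been studied empirically [5], and locally weighted methods estimate the reliability of individual clusters heuristically [6]. Consistency is known when basic partitions are independent samples, or independent perturbations of the truth [7], [8], [9]. Zhang et al. [10] prove convergence rates for spectral ensembles and a bias–diversity decomposition. Their target is the expected similarity matrix of the random basic partitions. Our target is an arbitrary hidden partition or geometry, and the ensemble is a fixed input.

### 2.2 Convex Relaxations for Clustering

Following the K-means relaxation of Peng and Wei [11], Ling and Strohmer [12] gave deterministic conditions for exact recovery from a similarity graph. They require the connectivity between classes to be small relative to the spectral gap inside them. Here most clusters containing an instance may extend far outside its class. Robust learning with a minority of reliable data is treated in [13], where the output is a list of candidates. Our randomized rounding builds on the correlated sampling of Kleinberg and Tardos [14], and Section 6 uses the divide-and-conquer pattern of Guha et al. [15].

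### 2.3 Information Theory

The closest precedent for the exponent $1/\alpha$ is the comparison of Las Vegas and deterministic one-way communication [16], [17]. Translated to our setting, its entropy argument shows that $K^{1/\alpha}$ clusters suffice when the reliable clusters are perfectly pure. That counting bound is therefore not new. The polynomial-time construction from labels, and the guarantee for impure clusters, are what we add.

The potential used for Theorem 2 is the information bottleneck functional [18]. Its second-order relation to maximal correlation is known [19]. We combine it with a first-order argument that bounds all components by one envelope.

## 3 Boosted Ensemble Clustering

Let $X$ contain $n\ge2$ instances, and let $\Pi=\{\pi_1,\dots,\pi_r\}$ be basic partitions with $K_1,\dots,K_r$ clusters. Put $K=(\prod_iK_i)^{1/r}$ and $m=\sum_iK_i$. The letter $C$ ranges over all $m$ basic clusters, with repetitions. Let $\mathbf B$ be the $n\times m$ binary membership matrix. Then $\mathbf S=\mathbf B\mathbf B^\top$ is the co-association matrix, and $W=\mathbf B/r$ has row sums one. Instances have positive integer weights $w(x)$. We take $w=\mathbf 1$ except in Section 6, but Theorems 1, 2 and 4 hold for all $w$.

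A *feature map* $f$ sends $X$ into a Euclidean space, and $\Delta_f$ is the diameter of its image. For a nonnegative vector $u$ on $X$, write $|u|=\sum_xu(x)$, $u^C(x)=u(x)W(x,C)$, and

$$\mathrm{SSE}_f(u)=\min_c\sum_xu(x)\|f(x)-c\|^2 .$$

Sets are identified with their indicator vectors. The K-means cost of a partition is $\mathrm{cost}_f(\pi)=\sum_{A\in\pi}\mathrm{SSE}_f(w\mathbf 1_A)$.

**Definition 1 (Accuracy).** *A cluster is pure for a partition $\tau$ if it lies inside one class of $\tau$. The ensemble is $\alpha$-accurate for $\tau$ if $\sum_{C\text{ pure}}W(x,C)\ge\alpha$ for every $x$.*

**Definition 2 (Diversity).** *A nonzero vector $u\ge0$ is $\beta$-mixed if*

$$\sum_C\mathrm{SSE}_f(u^C)\ge(1-\beta)\,\mathrm{SSE}_f(u)\quad\text{for all }f:X\to\mathbb R .$$

*The ensemble is $\beta$-diverse for $\tau$ if $w\mathbf 1_T$ is $\beta$-mixed for every class $T$ of $\tau$.*

A smaller $\beta$ means more diversity: the basic partitions do not agree on any one way to split a class. Equivalently, a set $T$ is $\beta$-mixed when the matrix

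$$A_T(x,z)=\frac1r\sum_{C\ni x,z}\frac1{|C\cap T|},\qquad x,z\in T, \tag{1}$$

has no eigenvalue above $\beta$ on the vectors orthogonal to constants. Indeed, $A_T$ is the average of the orthogonal projections onto functions on $T$ that are constant on the clusters of $\pi_i$.

The algorithm takes rational parameters $0<\beta<\alpha\le1$ and a rational precision $0<\delta\le1/(2n^2)$.

### 3.1 The Oracle Benchmark

Consider an oracle that sees $f$. It gives each cluster a trust $g(C)\in[0,1]$ and a prototype $h(C)$ in the feature space. Instance $x$ then has coverage $a(x)$ and receives the averaged prediction $\bar h(x)$:

$$a(x)=\sum_CW(x,C)g(C),\qquad \bar h(x)=\frac1{a(x)}\sum_CW(x,C)g(C)h(C).$$

Set $\bar h(x)=f(x)$ if $a(x)=0$. Define

$$\begin{aligned}
\mathrm{Bias}&=\frac1\alpha\sum_xw(x)a(x)\|f(x)-\bar h(x)\|^2,\\
\mathrm{Err}&=\frac1\alpha\sum_{x,C}w(x)W(x,C)g(C)\|f(x)-h(C)\|^2,\\
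\mathrm{Miss}&=\Delta_f^2\sum_xw(x)\max\{\alpha-a(x),0\}.
\end{aligned}$$

These measure the error after averaging, the error of the individual trusted clusters, and the shortfall in coverage. The benchmark is

$$R(f)=\inf_{g,h}\left\{4\,\mathrm{Bias}+\frac{2\beta\,\mathrm{Err}+3\,\mathrm{Miss}}{\alpha-\beta}\right\}. \tag{2}$$

Jensen's inequality gives $\mathrm{Bias}\le\mathrm{Err}$. Hence any family $\mathcal G$ of clusters that covers every instance at least $\alpha r$ times satisfies

$$R(f)\le\frac4{\alpha-\beta}\cdot\frac1r\sum_{C\in\mathcal G}\mathrm{SSE}_f(w\mathbf 1_C). \tag{3}$$

Clusters outside $\mathcal G$ contribute nothing, so $R(f)$ can be small even when every basic partition has enormous cost.

### 3.2 From the Oracle to a Semidefinite Program

Put $s=\beta/\alpha$, $t=1-s$ and $\varepsilon=\delta\beta(\alpha-\beta)/n$. The variables are:

- a symmetric, entrywise nonnegative $n\times n$ matrix $Q$ with row sums $w(x)$;
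- a vector $y\in[0,2]^X$;
- quadratic forms $V_x$ and $L_C$ on $\mathbb R^X$, each unchanged when a constant is added to its argument.

Write $V=\sum_xV_x$ and

$$\ell_x(f)=\sum_zQ(x,z)(f(x)-f(z)),\qquad \mathcal E_Q(f)=\frac12\sum_{x,z}Q(x,z)\|f(x)-f(z)\|^2 .$$

The program minimizes $|y|$ subject to the following constraints, for all $x,z,C$ and all $f\in\mathbb R^X$:

$$Q(x,z)\le w(x)y(z), \tag{4a}$$

$$\ell_x(f)^2/w(x)\le V_x(f)\le\sum_zQ(x,z)(f(x)-f(z))^2, \tag{4b}$$

$$\mathcal E_Q(f)\le V(f), \tag{4c}$$

$$L_C(f)\le\sum_xW(x,C)V_x(f), \tag{4d}$$

$$L_C(f)\le\sum_xW(x,C)\left[t^2V_x(f)+2st\,\ell_x(f)f(x)+s^2w(x)f(x)^2\right], \tag{4e}$$

$$(1-\beta)V(f)\le\sum_CL_C(f)+\varepsilon\,\mathrm{SSE}_f(X). \tag{4f}$$

Each inequality between quadratic forms is a linear matrix inequality, using a Schur complement for the left side of (4b). Let $M$ be the optimal value.

Informally, $Q$ is a learned co-association matrix and $|y|$ is its number of clusters. The form $V_x$ is the loss of instance $x$, and $L_C$ is the loss that remains inside $C$ after intersecting it with the consensus.

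**Theorem 1.** *Every feasible solution satisfies, for all feature maps $f$ simultaneously,*

$$\mathcal E_Q(f)\le R(f)+\delta\Delta_f^2 .$$

*A feasible solution with $|y|\le M+\delta$ can be computed in time polynomial in $n$, $m$ and the bit lengths of $w,\alpha,\beta,\delta$.*

**Remark 1.** The bound combines two effects. Unreliable clusters are ignored, although they are never identified. Errors of reliable clusters that cancel on averaging are multiplied by $2\beta/(\alpha-\beta)$, which is small for small $\beta$. The last term reflects numerical precision, and the running time depends on it only through $\log(1/\delta)$.

### 3.3 Size of the Consensus

The partition into singletons satisfies the inequality of Theorem 1 trivially. The inequality is useful because $M$ is small.

**Theorem 2.** *Every ensemble has $M\le K^{1/\beta}$. If it is $\beta$-diverse for some partition with $k$ classes, then also $M\le k$.*

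**Remark 2.** The proof writes $w$ as a sum of $\beta$-mixed vectors $u_j$ with $\sum_x\max_j u_j(x)/|u_j|\le K^{1/\beta}$. Thus every ensemble is diverse for some soft partition of bounded effective size. The algorithm never has to find this decomposition.

---

**Algorithm 1.** Boosted Ensemble Clustering (BEC)

**Input:** $\Pi$, $\alpha$, $\beta$, $\delta$. **Output:** a consensus partition.

1. Compute $(Q,y)$ as in Theorem 1.
2. Apply one of the following roundings.
   - *Components.* Return the connected components of the graph with edges $\{x,z\}$ such that $Q(x,z)>\delta$.
   - *K-means.* Given $k$, cluster the rows of $Q$ into $k$ groups by a $\rho$-approximate K-means algorithm.
   - *Pivots.* Apply the randomized procedure of Appendix D.

---

## 4 Theoretical Properties

### 4.1 Recovery

For partitions $\pi,\tau$ with $k$ classes each, we use the distance of [20],

$$\mathrm{dist}(\pi,\tau)=k-\sum_{A\in\pi,\,T\in\tau}\frac{|A\cap T|^2}{|A||T|}\in[0,k-1].$$

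It equals $\mathrm{cost}_{f_\tau}(\pi)$, where $f_\tau(x)=e_T/\sqrt{|T|}$ for $x\in T\in\tau$ and the $e_T$ are orthonormal.

**Theorem 3.** *Let $\Pi$ be $\beta$-diverse for a partition $\tau$ with $k$ classes, and let $\alpha>\beta$.*

*(i) If $\Pi$ is $\alpha$-accurate for $\tau$, component rounding returns exactly $\tau$.*

*(ii) With no accuracy assumption, if $\delta\le1/(10n(1+\sqrt\rho)^2)$, K-means rounding returns $\pi$ with*

$$\mathrm{dist}(\pi,\tau)\le4(1+\sqrt\rho)^2R(f_\tau).$$

**Remark 3.** Part (i) does not require knowing $k$. The pure clusters may be a small minority, and they may come from different basic partitions for different instances. In part (ii), a constant $\rho$ is attainable in polynomial time [21]. By (3), the error is then controlled by the impurity of the best $\alpha$ fraction of clusters.

**Remark 4.** Suppose the pure clusters alone already satisfy the inequality of Definition 2 in every class. Then the other clusters may be chosen by an adversary, since they only add nonnegative terms.

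### 4.2 Boosting without Diversity

Without diversity, a true class may be split consistently, and labels cannot reveal that its pieces belong together. The cost of this is a bounded number of extra clusters.

**Theorem 4.** *Let $\Pi$ be any ensemble.*

*(i) Component rounding returns at most $\lceil K^{1/\beta}\rceil$ clusters, all pure for every $\tau$ for which $\Pi$ is $\alpha$-accurate. If $1/\beta=1/\alpha+1/(8n^2)$, there are at most $\lceil K^{1/\alpha}\rceil$ clusters.*

*(ii) Pivot rounding returns, in expected polynomial time, a partition $\pi$ with at most $5M\le5K^{1/\beta}$ clusters such that every feature map $f$ satisfies*

$$\mathbb E\,\mathrm{cost}_f(\pi)\le20\left(R(f)+\delta\Delta_f^2\right).$$

**Remark 5.** The obvious alternative intersects $l$ random basic partitions. This leaves a given instance without a pure cluster with probability up to $(1-\alpha)^l$. A union bound then calls for $l\approx\alpha^{-1}\ln n$, and the resulting bound $K^l$ grows with $n$. The bounds of Theorem 4 do not. Since $f$ is arbitrary, part (ii) covers the original features, every view and every kernel with the same output distribution.

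### 4.3 Optimality

**Theorem 5.** *Let $\alpha=j/b\in(0,1)$ with integers $j,b$, and let $q\ge2$ be an integer. There is an ensemble with $K_i=K=q^j$ for all $i$ that has properties (i) and (ii).*

*(i) It is $\alpha$-accurate and $\alpha$-diverse for two $q$-class partitions at the maximum distance $q-1$. Every randomized consensus with $q$ clusters has expected distance at least $(q-1)/4$ from one of them.*

*(ii) There are feature maps $f_1,\dots,f_b$ with $R(f_i)=0$ and $\Delta_{f_i}^2=2$ such that every partition $\pi$ has $\sum_i\mathrm{cost}_{f_i}(\pi)\ge K^{1/\alpha}-|\pi|$.*

*(iii) For any $0<\beta<\alpha\le1$, a guarantee of the form of Theorem 4(ii), valid for all ensembles with $O(K^{1/\beta})$ output clusters, must have a coefficient of $\mathrm{Err}$ at least $\beta/(\alpha-\beta)$.*

**Theorem 6.** *For every integer $q\ge3$, there are two ensembles with the same co-association matrix and at most $2q$ clusters per basic partition, with the following property. Each is $\frac q{q+1}$-accurate and $\frac2{q+1}$-diverse for its own balanced bipartition, and the two bipartitions are at the maximum distance $1$.*

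**Remark 6.** BEC recovers both bipartitions exactly. Any randomized method that computes two clusters from $\mathbf S$ alone has expected distance at least $1/4$ from one of them. This includes evidence accumulation [2] and exact optimization of the SEC objective [3]. The binary matrix $\mathbf B$, which SEC uses for speed, therefore carries information that $\mathbf S$ loses.

## 5 Incomplete Evidence

Suppose each $\pi_i$ partitions only a subset of $X$, and $x$ appears in $r_x\ge1$ basic partitions. Set $W(x,C)=1/r_x$ for $C\ni x$, and $W(x,C)=0$ otherwise. Definitions 1 and 2, the benchmark and the program are unchanged. Accuracy now refers only to the basic partitions in which an instance appears.

**Theorem 7.** *Theorems 1–4 hold for incomplete basic partitions, with $K$ replaced by $m/\min_xr_x$.*

**Remark 7.** If each basic partition has $K$ clusters and each instance appears in a fraction $p$ of them, the bound on $M$ becomes $(K/p)^{1/\beta}$. Missing labels change neither the exponent nor the threshold $\alpha>\beta$.

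## 6 Towards Big Data Clustering

Row segmentation [3] handles large data by working on subsets of instances. A hierarchical version preserves our guarantee.

Fix an integer $1\le d\le\log_2n$. Place the instances, with unit weights, at the depth-$d$ leaves of a tree with at most $\lceil n^{1/d}\rceil$ children per node. Each internal node runs BEC with pivot rounding and precision $\delta/n$ on the weighted instances it receives. From each resulting cluster it draws one representative, with probability proportional to weight, and passes it upward with the cluster's total weight. A lone instance is passed on unchanged. Instances with the same final representative form a cluster.

**Theorem 8.** *This scheme returns at most $5K^{1/\beta}$ clusters, and every feature map satisfies*

$$\mathbb E\,\mathrm{cost}_f(\pi)\le40d^2\left(R(f)+\delta\Delta_f^2\right).$$

*For fixed $\alpha,\beta$, its expected time is $n^{1+O(1/d)}\left(mK^{1/\beta}\log(n/\delta)\right)^{O(1)}$.*

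## 7 Conclusion

Weak clusterings can be boosted from their labels alone. When accuracy $\alpha$ exceeds the within-class agreement $\beta$, the true partition is recoverable in polynomial time, and this threshold is sharp. Without diversity, boosting remains possible with the optimal limiting exponent $1/\alpha$ in the number of clusters. Both results follow from one oracle inequality for a learned co-association matrix. Whether an iteration as simple as weighted K-means can attain them remains open.

## Appendix A: Proof of Theorem 1

**Proof.** *The inequality.* Extend the quadratic forms to vector-valued $f$ by summing over coordinates. Fix $g,h$ and write $v_x=V_x(f)$, $v=\sum_xv_x$ and $b_x=f(x)-\bar h(x)$. By (4b),

$$\|\ell_x(f)\|^2\le w(x)v_x,\qquad0\le v_x\le w(x)\Delta_f^2. \tag{5}$$

Apply (4e) to $f-h(C)$. This shift does not change $L_C$, $V_x$ or $\ell_x$. Take $g(C)$ times the result, add $1-g(C)$ times (4d), and sum over $C$. Since the rows of $W$ sum to one,

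$$\sum_CL_C(f)\le v-(1-t^2)\sum_xa(x)v_x+2st\sum_xa(x)\langle\ell_x(f),b_x\rangle+s^2\alpha\,\mathrm{Err}.$$

Insert this in (4f) and divide by $s$. Using $1-t^2=s(1+t)$, $\beta=s\alpha$ and $\mathrm{SSE}_f(X)\le n\Delta_f^2/2$, we get

$$(1+t)\sum_xa(x)v_x-\alpha v\le2t\sum_xa(x)\langle\ell_x(f),b_x\rangle+\beta\,\mathrm{Err}+\frac{\varepsilon n\Delta_f^2}{2s}.$$

By (5), $2\langle\ell_x(f),b_x\rangle\le v_x/2+2w(x)\|b_x\|^2$. Therefore

$$\left(1+\frac t2\right)\sum_xa(x)v_x-\alpha v\le2t\alpha\,\mathrm{Bias}+\beta\,\mathrm{Err}+\frac{\varepsilon n\Delta_f^2}{2s}.$$

Again by (5), $\sum_xa(x)v_x\ge\alpha v-\mathrm{Miss}$. Also $t\alpha=\alpha-\beta$ and $\varepsilon n/s\le\delta(\alpha-\beta)$. Thus

$$\frac{\alpha-\beta}2\,v\le2(\alpha-\beta)\mathrm{Bias}+\beta\,\mathrm{Err}+\frac32\mathrm{Miss}+\frac{\alpha-\beta}2\,\delta\Delta_f^2 .$$

Now use (4c) and take the infimum over $g,h$.

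*Computation.* We use the following form of the ellipsoid method [22], [23, Theorem 1.1]. Suppose that, within the affine space of its variables, the feasible set of a rational semidefinite program lies between balls of radii $r_0$ and $r_1$ about a given rational point. Then a rational feasible solution within $\delta$ of optimal can be found in time polynomial in the size of the program and of that point, $\log(r_1/r_0)$ and $\log(1/\delta)$.

The variables $Q,y$ are bounded, and (4b) bounds $V_x$. Constraint (4d) bounds each $L_C$ above, and then (4f) bounds it below. So $\log r_1$ is polynomial.

For the center, put $\eta=\varepsilon/(2n+2m)$ and take

$$Q(x,z)=\eta\ \ (x\ne z),\quad y=\tfrac32\mathbf 1,\quad V_x(f)=\tfrac34\eta\sum_z(f(x)-f(z))^2,\quad L_C(f)=-\eta\,\mathrm{SSE}_f(X).$$

The diagonal of $Q$ is fixed by the row sums. All scalar inequalities are strict. For nonconstant $f$, the other constraints are strict as well:

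- (4b), because $\ell_x(f)^2\le n\eta^2\sum_z(f(x)-f(z))^2$ and $n\eta\le1/2$;
- (4c) and (4f), because $V(f)=\frac32\mathcal E_Q(f)=\frac32n\eta\,\mathrm{SSE}_f(X)$;
- (4d) and (4e), because $L_C(f)<0$, while $V_x(f)\ge0$ and the bracket in (4e) is at least $(t\ell_x(f)+sw(x)f(x))^2/w(x)$.

Constraint (4e) is also strict for nonzero constants. The other matrix constraints are invariant under adding constants, so we impose them modulo constants. A positive definite rational matrix has smallest eigenvalue at least $2^{-\mathrm{poly}}$ in its bit size. Hence $\log(1/r_0)$ is polynomial. □

## Appendix B: Proof of Theorem 2

We first give two lemmas.

**Lemma 1.** *If $w=\sum_ju_j$ is a finite sum of $\beta$-mixed vectors and $y(x)=\max_ju_j(x)/|u_j|$, then $M\le|y|$.*

**Proof.** Let $\mu_j$ be the $u_j$-weighted mean of $f$, and set

$$Q=\sum_j\frac{u_ju_j^\top}{|u_j|},\qquad V_x(f)=\sum_ju_j(x)(f(x)-\mu_j)^2,\qquad L_C(f)=\sum_j\mathrm{SSE}_f(u_j^C).$$

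The row sums of $Q$ are $w$, and (4a) holds. Since $\ell_x(f)=\sum_ju_j(x)(f(x)-\mu_j)$, the two halves of (4b) follow from the Cauchy–Schwarz and Jensen inequalities. Both sides of (4c) equal $\sum_j\mathrm{SSE}_f(u_j)$.

Using the center $\mu_j$ in $\mathrm{SSE}_f(u_j^C)$ gives (4d). Using the center $t\mu_j$ gives (4e), because $f(x)-t\mu_j=t(f(x)-\mu_j)+sf(x)$. Summing Definition 2 over $j$ gives (4f). □

**Lemma 2.** *There is always such a decomposition with $|y|\le K^{1/\beta}$.*

**Proof.** For a nonnegative vector $u$, let $H(u)=\sum_xu(x)\ln(|u|/u(x))$, with zero entries contributing zero. Define

$$I(u)=H\big((|u^C|)_C\big)-\sum_xu(x)H(W(x,\cdot)).$$

This is $|u|$ times the mutual information between $x\sim u/|u|$ and $C\sim W(x,\cdot)$. It is therefore nonnegative, concave and positively homogeneous, and so nondecreasing in each coordinate. The mutual information is the average over $i$ of the entropy of the label $\pi_i(x)$. Hence

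$$I(u)\le|u|\ln K. \tag{6}$$

Let $\phi=I-\beta H$. Choose a finite decomposition $w=\sum_ju_j$ into nonzero nonnegative vectors that minimizes $\sum_j\phi(u_j)$. The minimum exists because $\phi$ is homogeneous and continuous, so the convex hull of its graph over the probability simplex is compact. We test optimality against two perturbations.

*Splitting.* Let $u$ be a component and let $f\in\mathbb R^X$ have $u$-weighted mean zero. For small $|\eta|$, we may replace $u$ by the two vectors $\frac12u(1\pm\eta f)$. Thus $\eta\mapsto\phi(u(1+\eta f))$ has a nonnegative second derivative at zero. Omitting clusters with $|u^C|=0$, this derivative is

$$-\sum_C\frac{\left(\sum_xu^C(x)f(x)\right)^2}{|u^C|}+\beta\sum_xu(x)f(x)^2=\sum_C\mathrm{SSE}_f(u^C)-(1-\beta)\mathrm{SSE}_f(u).$$

So every component is $\beta$-mixed.

*Pooling.* For each $x$, choose $j(x)$ attaining the maximum that defines $y(x)>0$. For small $\eta>0$, remove mass $\eta y(x)$ at $x$ from $u_{j(x)}$, and collect the removed mass in a new component $\eta y$.

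The values of $I$ on the old components do not increase. The partial derivative of $H$ at $u_{j(x)}$ in coordinate $x$ is $-\ln y(x)$. So the old components change the objective by at most

$$-\beta\eta\sum_xy(x)\ln y(x)+o(\eta).$$

By (6), the new component contributes at most

$$\eta|y|\ln K-\beta\eta|y|\ln|y|+\beta\eta\sum_xy(x)\ln y(x).$$

The total change is nonnegative by optimality. Hence $\beta\ln|y|\le\ln K$. □

Lemmas 1 and 2 give $M\le K^{1/\beta}$. For the second claim, apply Lemma 1 to the vectors $w\mathbf 1_T$ of the $k$ classes, for which $|y|=k$. □

## Appendix C: Proof of Theorem 3

**Lemma 3.** *Component rounding returns at most $M+5/8$ clusters. They are pure for every $\tau$ for which $\Pi$ is $\alpha$-accurate.*

**Proof.** Let $A$ be a component and $x\in A$. The row sum at $x$ and (4a) give $w(x)\le w(x)\sum_{z\in A}y(z)+n\delta$. Thus $\sum_{z\in A}y(z)\ge1-n\delta$. If there are $N\le n$ components, then

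$$N\le|y|+n^2\delta\le M+(n^2+1)\delta\le M+5/8 .$$

Now let $T$ be a class of $\tau$ and $f=\mathbf 1_T$. Trust exactly the pure clusters, and give each the value of $f$ on it as prototype. This shows $R(f)=0$. By Theorem 1,

$$\sum_{x\in T,\,z\notin T}Q(x,z)=\mathcal E_Q(f)\le\delta .$$

So no edge leaves $T$. □

**Proof of Theorem 3.** By Theorem 2, $M\le k$. In case (i), Lemma 3 gives a refinement of $\tau$ with at most $k$ clusters, which must be $\tau$.

For (ii), let $P_\tau$ and $P_\pi$ be the orthogonal projections onto functions constant on the respective classes. The Gram matrix of $f_\tau$ is $P_\tau$, so $\mathcal E_Q(f_\tau)=k-\langle Q,P_\tau\rangle$. By (4a) and the column sums,

$$\|Q\|_F^2\le\sum_{x,z}Q(x,z)y(z)=|y|\le k+\delta .$$

Since $\Delta_{f_\tau}^2\le2$, Theorem 1 yields

$$\|Q-P_\tau\|_F^2\le\delta+2\mathcal E_Q(f_\tau)\le2R(f_\tau)+5\delta .$$

We finish with the usual perturbation argument for K-means. The cost of $\tau$ on the rows of $Q$ is $\|Q-P_\tau Q\|_F^2\le\|Q-P_\tau\|_F^2$. Hence $\|Q-P_\pi Q\|_F\le\sqrt\rho\,\|Q-P_\tau\|_F$, and the triangle inequality gives

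$$\mathrm{dist}(\pi,\tau)=\|P_\tau-P_\pi P_\tau\|_F^2\le(1+\sqrt\rho)^2\|Q-P_\tau\|_F^2\le2(1+\sqrt\rho)^2R(f_\tau)+\frac1{2n}.$$

If the distance is positive, some cluster of $\pi$ contains $x,z$ from different classes. The distance is then at least $\frac12\|f_\tau(x)-f_\tau(z)\|^2\ge1/n$. So the last term is at most half of the left side and can be absorbed. □

## Appendix D: Proof of Theorem 4

**Proof.** The first claim of (i) follows from Lemma 3 and Theorem 2. For the second, we may assume $K^{1/\alpha}\le n$. Then $K^{1/\beta}\le K^{1/\alpha}e^{1/(8n)}\le K^{1/\alpha}+1/4$, and Lemma 3 gives fewer than $K^{1/\alpha}+1$ clusters. We turn to (ii).

*The procedure.* Let $p(x,z)=Q(x,z)/w(x)$. This Markov kernel has stationary measure $w$ and satisfies $p(x,z)\le y(z)$. In particular, every feasible $y$ has $|y|\ge1$, so $M\ge1$.

Run a Poisson process of rate $|y|$ on $(0,\infty)$. Each arrival independently draws a pivot $z$ with probability $y(z)/|y|$. It then captures each instance $x$ independently with probability $p(x,z)/y(z)$. Arrivals with pivot $z$ that capture $x$ thus have rate $p(x,z)$.

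Let $\theta(x)$ be the first time $x$ is captured, and let $\mathrm{piv}(x)$ be the pivot at that time. Each $\theta(x)$ is exponential with mean one, so all instances are captured after $O(|y|\log n)$ arrivals in expectation.

From $x_0=x$, move to $x_1=\mathrm{piv}(x_0)$. For $l\ge1$, continue to $x_{l+1}=\mathrm{piv}(x_l)$ if $\theta(x_l)<\theta(x_{l-1})/2$, and otherwise stop at $x_l$. The walk ends because the capture times decrease. Instances with the same endpoint form a cluster. Repeat the whole experiment until there are at most $4|y|$ clusters.

We analyze one trial using the Mecke formula [24, Theorem 4.4]. Consider a nonnegative function of $l$ distinct arrivals and of the remaining arrivals. The formula states that its expected sum over ordered $l$-tuples is the integral, against the $l$-fold intensity, of its expectation when the remaining arrivals are replaced by a fresh copy of the process.

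*Number of clusters.* Each endpoint $z$ is the pivot of an arrival at some time $\xi$ with $\theta(z)\ge\xi/2$. The expected number of such arrivals is

$$\sum_zy(z)\int_0^\infty e^{-\xi/2}\,d\xi=2|y| .$$

By Markov's inequality, a trial is accepted with probability at least $1/2$.

*Cost.* Suppose the walk from $x_0$ makes at least $l$ moves and begins $x_0,\dots,x_l$. Then there are $l$ distinct arrivals, at times satisfying $\xi_{i+1}<\xi_i/2$, such that the $i$th has pivot $x_i$ and captures $x_{i-1}$. Moreover, no other arrival captures $x_0$ before $\xi_1$.

For fixed $\xi_1$, induction shows that the admissible $(\xi_2,\dots,\xi_l)$ have volume $2^{-l(l-1)/2}\xi_1^{l-1}/(l-1)!$. Integrating against $e^{-\xi_1}$ bounds the probability of this event by

$$2^{-l(l-1)/2}\prod_{i=1}^lp(x_{i-1},x_i).$$

Let $D_l(x)=\|f(x_l)-f(x_{l-1})\|$ if the walk from $x$ makes an $l$th move, and $D_l(x)=0$ otherwise. Stationarity gives

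$$\mathbb E\sum_xw(x)D_l(x)^2\le2^{-l(l-1)/2}\cdot2\mathcal E_Q(f).$$

Use the endpoints as centers. By Minkowski's inequality, the expected cost of one trial is at most

$$2\Big(\sum_{l\ge1}2^{-l(l-1)/4}\Big)^2\mathcal E_Q(f)\le10\,\mathcal E_Q(f),$$

since the series is less than $2.23$. Conditioning on acceptance at most doubles this bound. Theorem 1 and $4|y|\le4(M+\delta)\le5M$ complete the proof. □

## Appendix E: Proof of Theorems 5 and 6

For partitions with equally many classes, $\mathrm{dist}(\pi,\tau)=\frac12\|P_\pi-P_\tau\|_F^2$. Consequently,

$$\mathrm{dist}(\pi,\tau)+\mathrm{dist}(\pi,\tau')\ge\tfrac12\,\mathrm{dist}(\tau,\tau'). \tag{7}$$

**Proof of Theorem 5.** Let $X=\{1,\dots,q\}^b$. For each of the $b$ cyclic windows of $j$ consecutive coordinates, take the partition by the coordinates in that window. Then $K=q^j$ and $n=K^{1/\alpha}$. Let $\tau_i$ be the partition by coordinate $i$. Each coordinate lies in $j$ windows, so the ensemble is $\alpha$-accurate for every $\tau_i$.

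(i) Functions on a class $T$ of $\tau_i$ have an orthogonal basis of products of one-coordinate functions, each factor being constant or of mean zero. The projection of a window fixes such a product if all nonconstant factors lie in the window, and annihilates it otherwise. So every nonconstant basis function is an eigenvector of $A_T$ in (1), with eigenvalue at most $j/b$. The ensemble is therefore $\alpha$-diverse for every $\tau_i$. Direct substitution gives $\mathrm{dist}(\tau_1,\tau_2)=q-1$. Now apply (7).

(ii) Let $f_i(x)$ be the one-hot encoding of coordinate $i$. Trusting the pure clusters shows $R(f_i)=0$. For a cluster $A$, $\mathrm{SSE}_{f_i}(A)$ is the number of ordered pairs in $A$ that differ in coordinate $i$, divided by $|A|$. Distinct instances differ in some coordinate, so $\sum_i\mathrm{SSE}_{f_i}(A)\ge|A|-1$. Sum over $A\in\pi$.

(iii) Fix a rational $0<\gamma<\beta$. On $n$ instances, let a fraction $\gamma$ of the basic partitions consist of singletons, and let the others be $\{X\}$. Then $K^{1/\beta}=n^{\gamma/\beta}=o(n)$. For $f(x)=e_x-\mathbf 1/n$, every partition has cost $n-|\pi|$. Choose

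$$g(\{x\})=1,\quad h(\{x\})=\frac\alpha\gamma f(x),\quad g(X)=\frac{\alpha-\gamma}{1-\gamma},\quad h(X)=0 .$$

Then $a(x)=\alpha$ and $\bar h=f$, so $\mathrm{Bias}=\mathrm{Miss}=0$, while $\mathrm{Err}=(n-1)(\alpha-\gamma)/\gamma$. Letting $n\to\infty$ forces the coefficient of $\mathrm{Err}$ to be at least $\gamma/(\alpha-\gamma)$. Finally let $\gamma\uparrow\beta$. □

**Proof of Theorem 6.** Let $X=\{0,1\}^2\times\{1,\dots,q^2\}$, and let $\tau,\tau'$ be the partitions by the first and second coordinates. Then $\mathrm{dist}(\tau,\tau')=1$. For every map $\chi:X\to\{1,\dots,q\}$, put in $\Pi$ one copy of $\tau'$ and $q$ copies of the partition by $(x_1,\chi(x))$. For $x\ne z$,

$$\frac{\mathbf S(x,z)}r=\frac{\mathbf 1[x_1=z_1]+\mathbf 1[x_2=z_2]}{q+1}.$$

Exchanging the first two coordinates therefore gives an ensemble $\Pi'$ with the same $\mathbf S$.

The partitions defined by $\chi$ refine $\tau$, so $\Pi$ is $\frac q{q+1}$-accurate for $\tau$. On a class $T$ of $\tau$, the average of their projections is invariant under all permutations of $T$ and has trace at most $q$. Its eigenvalue on vectors orthogonal to constants is thus at most $(q-1)/(2q^2-1)\le1/(q+1)$. The copies of $\tau'$ add a matrix of norm $1/(q+1)$ to $A_T$. Hence $\Pi$ is $\frac2{q+1}$-diverse for $\tau$.

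The claims for $\Pi'$ and $\tau'$ follow by symmetry, and (7) gives the bound in Remark 6. □

## Appendix F: Proof of Theorem 7

**Proof.** Appendices A–D use only two facts about $W$: it is a rational row-stochastic matrix with no zero column, and (6) holds. The first is clear for incomplete partitions. For the second, $H((|u^C|)_C)\le|u|\ln m$ and $H(W(x,\cdot))=\ln r_x$. Hence $I(u)\le|u|\ln(m/\min_xr_x)$. □

## Appendix G: Proof of Theorem 8

**Proof.** Restricting basic partitions to a subset does not increase $K$. Each node therefore passes on at most $5K^{1/\beta}$ instances and receives at most $5K^{1/\beta}\lceil n^{1/d}\rceil$. All weights are integers at most $n$, and there are at most $dn$ internal nodes. The size and time bounds follow from Theorems 1 and 4.

Fix $g,h$, and use the diameter $\Delta_f$ of the whole data set, which bounds that of every subset. The expression minimized in (2) has the form $\sum_xw(x)\psi(x)$, where $\psi\ge0$ does not depend on $w$.

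Let $w_l$ be the weights after $l$ levels, with zero weight on discarded instances. Representatives are drawn in proportion to weight, so $\mathbb E\,w_l(x)=1$. Let $z_l(x)$ be the representative of $x$ after $l$ levels, with $z_0(x)=x$.

Replacing a centroid by such a random representative doubles the cost in expectation. Apply Theorem 4(ii) conditionally to each of the at most $n$ nodes of level $l$. This gives

$$\mathbb E\sum_x\|f(z_l(x))-f(z_{l-1}(x))\|^2\le40\Big(\sum_x\psi(x)+\delta\Delta_f^2\Big).$$

Use the final representatives as centers, apply Minkowski's inequality over the $d$ levels, and take the infimum over $g,h$. □
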